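# How Large Must a Shared Initialization Be? Tight Memory Bounds for Dynamic Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic transfer learning predicts on an unlabeled target task that evolves slowly over time. Wu and He proposed to avoid forgetting in this setting by learning one initialization and fine-tuning it on pairs of consecutive tasks. We determine how many bits such an initialization needs for binary classification at a fixed average error below 1/2. Consider $N$ tasks whose consecutive $\mathcal H\Delta\mathcal H$-discrepancy plus joint error is at most $\Delta$, and let fine-tuning see the exact unlabeled distributions of the last $w$ tasks. For small $\Delta$, large $N\Delta$ and large $B/v$, the worst case over classes with VC dimension at most $v$ (where $v\ge3$) and at most $2^B$ hypotheses is
$$\Theta\big(N\Delta v+\min\{N\Delta B,\ Nv/w\}\big)\ \text{bits}.$$
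In our model meta-training is given the target labels, and computation and shared randomness are free. Thus, for rich classes, arbitrarily slow evolution can cost as much as $N$ unrelated tasks. The cost drops to $\Theta(N\Delta v)$ if each task is paired with a checkpoint, or if drift is measured by the $L^1$-divergence. The lower bound comes from random walks on expanders of large girth.

## 1 Introduction

Transfer learning uses a labeled source task to predict on a related target task [Ben-David et al., 2010]. When both tasks change over time, Wu and He [2022] bound the error of one hypothesis on the newest target task in terms of its historical errors and a term of order $N\Delta$. Here $N$ is the number of time stamps and $\Delta$ bounds the change between consecutive tasks. They give the bound for the $L^1$-divergence and for weaker measures such as the $\mathcal H\Delta\mathcal H$-divergence.

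A single hypothesis is therefore guaranteed to last for only about $1/\Delta$ time stamps. Their algorithm L2E goes further. It learns a shared initialization, from which each historical task is to be recovered by fine-tuning on a *meta-pair* of consecutive tasks.

Two savings make this plausible. By slow evolution, it suffices to store about $N\Delta$ classifiers instead of $N$. Given the unlabeled data of a task, a classifier for it can be named with $O(v)$ bits, where $v$ is the VC dimension, instead of $B=\log|\mathcal H|$ bits. Together they suggest an initialization of $O(N\Delta v)$ bits.

We show that under $\mathcal H\Delta\mathcal H$-drift, consecutive meta-pairs cannot combine these savings. In the worst case the best scheme either ignores the unlabeled data or ignores the slow evolution. Our contributions are as follows.

- We determine the optimal size of the initialization up to constant factors (Theorem 1).
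- For every $\Delta>0$, we construct a class of VC dimension at most 3 whose slowly evolving tasks are almost as costly to remember as independent coin flips (Theorem 2). The same holds for linear classifiers in a high-dimensional location model (Corollary 1).
- We show that the savings do combine for checkpoint meta-pairs and for $L^1$-drift (Theorem 3). With $O(vB\log B)$ fresh unlabeled examples per task, all upper bounds hold up to a factor $\log B$ (Theorem 4).

Section 2 reviews related work and Section 3 defines the problem. Section 4 gives the main bounds and the construction, and Section 5 studies variants. Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

### 2.1 Transfer Learning

Discrepancy bounds [Ben-David et al., 2010; Mansour et al., 2009] have been extended to drifting distributions [Mohri and Muñoz Medina, 2012] and to two evolving domains [Wu and He, 2022; Wang et al., 2024]. Kumar et al. [2020] analyze self-training along a gradual shift. These works bound the error on the newest task. We ask what must be stored to serve the whole history.

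### 2.2 Continual Learning

The closest lower bound is due to Chen et al. [2022]. They show that a one-pass learner that outputs a single classifier for all tasks needs memory linear in the number of tasks. Their tasks need not evolve slowly, and the predictor receives neither the task identity nor unlabeled data. Their tasks also share a perfect hypothesis, so an offline learner would need only $\log|\mathcal H|$ bits.

We assume a shared hypothesis only for consecutive tasks, as Wu and He do. Our linear lower bound then holds with offline training, known task identity, exact unlabeled distributions and arbitrarily slow drift.

### 2.3 Meta-Learning and Side Information

We treat a meta-learned initialization [Finn et al., 2017] as a message to a receiver who holds unlabeled data. For one task with a known marginal, $O(v)$ bits suffice [Haussler, 1995; Kremer et al., 1999]. Ghazi et al. [2016] study communication when the parties only approximately agree on the function to be computed. They also use a spectral lower bound and a shared-sample protocol.

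Our proofs borrow several ideas. Expanders embed well in $\ell_\infty$ but badly in $\ell_1$ [Linial et al., 1995]. Lemma 3 adapts the operator proof of the expander Chernoff bound [Gillman, 1998; Healy, 2008]. Theorem 3 uses correlated sampling [Kleinberg and Tardos, 2002]. Theorem 4 uses random orderings as in Calinescu et al. [2001], and is related to list global stability [Ghazi et al., 2021].

## 3 Problem Setting

Let $\mathcal H$ be a class of binary classifiers on $\mathcal X$. Both are finite except in Corollary 1. A task $\mathcal D$ is a distribution on $\mathcal X\times\{0,1\}$, with marginal $\mu$ on $\mathcal X$ and classification error $\mathrm{err}_{\mathcal D}$. Logarithms are in base 2, and $H_2$ is the binary entropy. Define
$$d_{\mathcal H}(\mathcal D,\mathcal D')=\sup_{h,h'\in\mathcal H}|\mu(h\ne h')-\mu'(h\neq h')|,\qquad d_1(\mathcal D,\mathcal D')=\sup_{A}|\mu(A)-\mu'(A)|,$$
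$$\lambda(\mathcal D,\mathcal D')=\inf_{h\in\mathcal H}\big(\mathrm{err}_{\mathcal D}(h)+\mathrm{err}_{\mathcal D'}(h)\big).$$
The first two are half the $\mathcal H\Delta\mathcal H$-divergence and half the $L^1$-divergence. Clearly $d_{\mathcal H}\le d_1$.

There are source tasks $\mathcal D^s_j$ and target tasks $\mathcal D^t_j$ for $1\le j\le N$. We write $\mu_j$ and $\mathrm{err}_j$ for the marginal and error of $\mathcal D_j^t$.

**Definition 1 (Smooth evolution).** A sequence of tasks is *$(d,\Delta)$-smooth* if $d+\lambda\le\Delta$ on each of the pairs $(\mathcal D^s_j,\mathcal D^s_{j+1})$, $(\mathcal D^s_1,\mathcal D^t_1)$ and $(\mathcal D^t_j,\mathcal D^t_{j+1})$.

**Definition 2 (Initialization scheme).** A scheme with $S$ bits and window $w$ consists of two arbitrary maps that share a random seed.

- *Meta-training* sees all tasks, including their labels, and outputs $\theta\in\{0,1\}^S$.
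- *Fine-tuning* sees $\theta$, a time stamp $j$, all labeled source tasks, and the marginals $\mu_i$ with $j-w<i\le j$. It outputs a classifier $g_j$, which need not lie in $\mathcal H$.

The scheme is *$\varepsilon$-accurate* on a sequence if $\mathbb E\,\frac1N\sum_j\mathrm{err}_j(g_j)\le\varepsilon$.

This criterion is the historical accuracy reported by Wu and He, and their meta-pairs correspond to $w=2$. Everything else retained from meta-training counts toward $S$, including pseudo-labels. Regenerating pseudo-labels from the source corresponds to $w=N$.

Giving target labels to meta-training strengthens our lower bounds. It also means that our upper bounds concern storage only: they presuppose that the labels have been obtained.

## 4 The Main Results

### 4.1 Memory Bounds

Fix $\varepsilon\in(0,1/2)$. Constants in $O$, $\Omega$ and $\Theta$ depend only on $\varepsilon$. Theorems 1, 3 and 4 assume, for a large enough $C=C(\varepsilon)$, that
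$$v\ge3,\qquad B\ge Cv,\qquad \Delta\le 1/C,\qquad N\Delta\ge C. \tag{1}$$
The last condition says that the history is too long for the single-hypothesis bound. A *$(v,B)$-class* has VC dimension at most $v$ and at most $2^B$ hypotheses.

**Theorem 1.** *Assume (1) and let $w\ge1$. Consider the fewest bits used by a scheme with window $w$ that is $\varepsilon$-accurate on all $(d_{\mathcal H},\Delta)$-smooth sequences. Its maximum over $(v,B)$-classes is*
$$\Theta\big(N\Delta v+\min\{N\Delta B,\ Nv/w\}\big).$$
*The lower bound uses only sequences with $\lambda=0$ on every consecutive pair.*

For $w=2$ and $B\ge v/\Delta$ the cost is $\Theta(Nv)$, the same order as for $N$ unrelated realizable tasks. More generally, $B\ge v/\Delta$ forces $Sw=\Omega(Nv)$. A small initialization then requires fine-tuning to revisit a long stretch of history.

The next result gives an explicit constant.

**Theorem 2.** *For every $\delta>0$ there is $C_\delta$ such that, for every $\Delta\in(0,1]$, some class of VC dimension at most 3 has the following property. For all $N$ and $w$, every scheme that is $\varepsilon$-accurate on all $(d_{\mathcal H},\Delta)$-smooth sequences satisfies*
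$$S\ge\big(1-H_2(\varepsilon)-\delta\big)\frac Nw-\frac{C_\delta}{\Delta}.$$
*On the hard sequences, one bit per task gives zero error. Their target labels are also determined by the source task and the full list of target marginals.*

The quantity $1-H_2(\varepsilon)$ is the cost per bit of storing independent fair bits at error rate $\varepsilon$. So for $w=1$ the labels are almost as costly as coin flips, although they carry no information beyond the source and the unlabeled history.

### 4.2 The Construction

**The graph.** We need an expander with a symmetry that moves every vertex far away.

**Lemma 1.** *For every $\kappa>0$ there is $c\ge1$ such that, for every integer $R\ge1$, some regular graph on a vertex set $V$ satisfies the following.*

1. *$\log|V|\le cR$, and the girth exceeds $10R$.*
2. *Its random-walk operator has norm at most $\kappa$ on mean-zero functions.*
3. *It has an automorphism $\iota$ of order two with $\mathrm{dist}(x,\iota x)\ge R+2$ for all $x$.*

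**The tasks.** On the input space $V\times\{1,\dots,R\}$, define the hypotheses
$$h_z(x,r)=\mathbf 1[\mathrm{dist}(x,z)\le r],\qquad z\in V.$$
The task $\mathcal T_x$ draws $y\in\{0,1\}$ and $r\in\{1,\dots,R\}$ uniformly and independently. Its input is $(x,r)$ if $y=1$, and $(\iota x,r)$ if $y=0$. Thus $\mathcal T_{\iota x}$ has the same marginal as $\mathcal T_x$ and the opposite labels.

**Lemma 2.** *The class $\{h_z\}$ has VC dimension at most 3. If $x,x'$ are adjacent, then $d_{\mathcal H}(\mathcal T_x,\mathcal T_{x'})\le2/R$, and $h_x$ has zero error on both tasks.*

**The evolution.** The vertex $x$ follows a random walk. Unlabeled data reveal the pair $\{x,\iota x\}$, and the initialization must say which member is positive. A hypothesis stays accurate for order $R$ steps. However, any fixed rule for choosing the positive member decorrelates in one step.

To state this precisely, take $k$ independent stationary walks indexed by $\mathbb Z$. Let $\mathcal W$ be the set of walks with $m$ vertices. Let $W_1,\dots,W_T\in\mathcal W^k$ be successive length-$m$ windows of the $k$ walks, each shifted by one step. *Flipping* coordinate $b$ means applying $\iota$ to every vertex of the $b$-th walk.

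**Lemma 3.** *For $a\le M$, $t\le T$ and $b\le k$, let $e_{a,t,b}:\mathcal W^k\to[0,1]$. Suppose that flipping coordinate $b$ turns $e_{a,t,b}$ into $1-e_{a,t,b}$, and that flipping any other coordinate leaves it unchanged. If $0<\alpha<1/2$ and*
$$\mathbb E\min_a\sum_{t,b}e_{a,t,b}(W_t)\le\alpha kT,$$
*then*
$$\log M\ge\frac{kT}{m}\big(1-H_2(\alpha)-\log(1+2\kappa)\big).$$

## 5 Case Studies

### 5.1 Meta-Pairs and Divergence Measures

Either of two changes removes the overhead. Split the time stamps into blocks of length $\ell=\lfloor\varepsilon/(4\Delta)\rfloor$. Call the first stamp of a block its *checkpoint*.

**Theorem 3.** *Assume (1). The optimal number of bits, in the worst case over $(v,B)$-classes, is $\Theta(N\Delta v)$ in both of the following settings.*

*(a) Sequences are $(d_{\mathcal H},\Delta)$-smooth, and fine-tuning sees the marginals of the current task and of its checkpoint.*

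*(b) Sequences are $(d_1,\Delta)$-smooth, and the window is any $w\ge1$.*

| Drift measure | Marginals seen by fine-tuning | Optimal bits |
|---|---|---|
| $\mathcal H\Delta\mathcal H$ | current and previous task | $\Theta(\min\{N\Delta B,Nv\})$ |
| $\mathcal H\Delta\mathcal H$ | current task and checkpoint | $\Theta(N\Delta v)$ |
| $L^1$ | current task | $\Theta(N\Delta v)$ |

The two divergences give error bounds of the same form. Their memory costs differ by the unbounded factor $\min\{B/v,1/\Delta\}$.

### 5.2 Finite Unlabeled Samples

**Theorem 4.** *Assume (1). Replace each marginal seen by fine-tuning with $n$ fresh unlabeled examples, unknown to meta-training. The lower bounds of Theorems 1 and 3 hold for every $n$. For some $n=O(vB\log B)$, their upper bounds hold with $v$ replaced by $v\log B$.*

### 5.3 Linear Classifiers

The obstruction also occurs for a standard class. A *Cauchy task* in $\mathbb R^D$ has a uniform label $y$ and input $(2y-1)\mathbf u+\xi$, where $\xi$ has independent standard Cauchy coordinates. Its marginal determines $\mathbf u$ up to sign, so one more bit specifies the task.

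**Corollary 1.** *Let $\delta>0$ and $\Delta\in(0,1]$. There is $D\le2^{C_\delta/\Delta^2}$ such that the following holds for the class of all affine classifiers on $\mathbb R^D$. Every scheme that is $\varepsilon$-accurate on all $(d_{\mathcal H},\Delta)$-smooth sequences of Cauchy tasks satisfies*
$$S\ge(1-H_2(\varepsilon)-\delta)N/w-C_\delta/\Delta^2 .$$

## 6 Conclusion

We determined how far a shared initialization can extend the guarantees of dynamic transfer learning. In the worst case, slow $\mathcal H\Delta\mathcal H$-drift and fine-tuning on consecutive tasks give only the better of their separate savings. Checkpoint meta-pairs or slow $L^1$-drift give both. These are statements about information, and our upper bounds are not claimed to be computationally efficient.

## A Appendices

We use the following published results. In the first three, the class has VC dimension at most $v$.

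- **Sauer's lemma.** The class induces at most $(en/v)^v$ labelings of $n\ge v$ points.
- **Covers** [Haussler, 1995]. For every $\mu$ and $\eta\in(0,1)$, the class contains an $\eta$-cover for the distance $\mu(h\neq h')$ of size at most $e(v+1)(2e/\eta)^v$.
- **Nets** [Haussler and Welzl, 1987]. Fix $h$, and draw at least $C_0(v\log(2/\eta)+\log(1/\delta))/\eta$ points from $\mu$, where $C_0$ is universal. With probability at least $1-\delta$, every $h'$ that agrees with $h$ on them has $\mu(h\ne h')\le\eta$. This form of the bound is due to Blumer, Ehrenfeucht, Haussler and Warmuth (*J. ACM*, 1989).
- **Ramanujan graphs** [Lubotzky et al., 1988]. Let $p<q$ be primes congruent to 1 modulo 4, with $p$ a square modulo $q$. Then $\mathrm{PSL}_2(\mathbb F_q)$ has a $(p+1)$-regular Cayley graph of girth at least $2\log_pq$, all of whose adjacency eigenvalues but the top one have modulus at most $2\sqrt p$. Its generators are represented in $\mathrm{PGL}_2(\mathbb F_q)$ by matrices of trace $2a_0$, for integers $0<a_0\le\sqrt p$.

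### A.1 Proof of Lemma 1

Choose a prime $p\equiv1\pmod 4$ with $2\sqrt p/(p+1)\le\kappa$. By the prime number theorem in arithmetic progressions, there is a prime $q\equiv1\pmod{4p}$ with $p^{5R}<q\le C_pp^{5R}$. By quadratic reciprocity, $p$ is a square modulo $q$. The corresponding Ramanujan graph has fewer than $q^3$ vertices and satisfies items 1 and 2.

Write its edges as $\{g,sg\}$. Let $\iota(g)=g\sigma$, where $\sigma$ is a group element of order two. This is an automorphism with no fixed vertex.

It also swaps the ends of no edge. Otherwise $g\sigma=sg$, so the generator $s$ has order two. By the Cayley–Hamilton theorem its trace is then zero, whereas $2a_0\not\equiv0\pmod q$.

Suppose $\mathrm{dist}(x,\iota x)$ is less than half the girth. Then the shortest path from $x$ to $\iota x$ is unique, so $\iota$ reverses it. Hence $\iota$ fixes its middle vertex or swaps the ends of its middle edge, a contradiction. Thus $\mathrm{dist}(x,\iota x)>5R\ge R+2$. ∎

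### A.2 Proof of Lemma 2

Let $x,x'$ be adjacent. Both are within distance 1 of $x$, while $\iota x$ and $\iota x'$ are at distance at least $R+1$ from $x$. So $h_x$ is perfect on both tasks.

Couple the tasks by using the same $(y,r)$. The distance from the input vertex to any $z$ changes by at most one. Given $y$, the prediction of $h_z$ therefore changes for at most one value of $r$. A union bound over two hypotheses gives $d_{\mathcal H}\le2/R$.

Suppose four inputs $(x_i,r_i)$ are shattered, and let $h_{z_0}$ label all of them 1. The ball of radius $2R$ around $z_0$ contains every $x_i$, and every $z$ for which $h_z$ labels at least one of them 1. By the girth bound, this ball induces a tree whose distances equal those of the graph.

Let $z$ and $z'$ realize the patterns 1100 and 0011. Then $x_1,x_2$ are strictly closer to $z$ than to $z'$, and $x_3,x_4$ are strictly closer to $z'$. In a tree, the vertices strictly closer to one of two given vertices form a connected set. So the paths $[x_1,x_2]$ and $[x_3,x_4]$ are disjoint, and some edge separates them.

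Both $[x_1,x_3]$ and $[x_2,x_4]$ contain that edge. But the patterns 1010 and 0101 show in the same way that these two paths are disjoint. This is a contradiction. ∎

### A.3 Proof of Lemma 3

Put $\beta=\alpha/(1-\alpha)$ and $\gamma=(1+\beta)/2$. Fix $a$, and let $\varphi_t=\beta^{\sum_be_{a,t,b}}$. Give $\mathcal W$ the uniform measure.

**Averaging.** For $A\subseteq\{1,\dots,k\}$, let $\Pi_A$ be the orthogonal projection on $L^2(\mathcal W^k)$ that averages over the coordinates in $A$. Flips preserve the measure, and $(\beta^e+\beta^{1-e})/2\le\gamma$ for $e\in[0,1]$. Averaging first over all flips of coordinates in $A$ gives $\Pi_A\varphi_t\le\gamma^{|A|}$ pointwise. Viewing $\sqrt{\varphi_t}$ as a multiplication operator, we obtain
$$\|\sqrt{\varphi_t}\,\Pi_A\|=\|\Pi_A\sqrt{\varphi_t}\|\le\gamma^{|A|/2}. \tag{2}$$

**One transition.** For a single walk, the windows at times $t,t+m,t+2m,\dots$ form a stationary Markov chain. Its transition operator is $Q=U_{\rm last}PU_{\rm first}^*$. Here $P$ is the walk operator, and $U_{\rm first},U_{\rm last}:L^2(V)\to L^2(\mathcal W)$ are the isometries that lift a function of the first or last vertex.

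Hence $Q=\Pi+F$, where $\Pi$ takes the mean and $\|F\|\le\kappa$. Let $F_{A^c}$ apply $F$ in each coordinate outside $A$. Then $Q^{\otimes k}=\sum_A\Pi_AF_{A^c}\Pi_A$, and (2) gives
$$\|\sqrt{\varphi_t}\,Q^{\otimes k}\sqrt{\varphi_{t+m}}\|\le\sum_A\gamma^{|A|}\kappa^{k-|A|}=(\gamma+\kappa)^k. \tag{3}$$

**Many transitions.** Let $I$ be a nonempty residue class modulo $m$ in $\{1,\dots,T\}$, with first element $f$ and last element $l$. By the Markov property,
$$\mathbb E\prod_{t\in I}\varphi_t(W_t)=\langle\sqrt{\varphi_f},\,L\sqrt{\varphi_l}\rangle,$$
where $L$ is a product of $|I|-1$ operators of the form (3). Both vectors have norm at most $\gamma^{k/2}$. So the expectation is at most $(\gamma+\kappa)^{k|I|}$.

Let $Z_I=\min_a\sum_{t\in I}\sum_be_{a,t,b}(W_t)$. Jensen's inequality and a sum over $a$ give
$$\beta^{\mathbb EZ_I}\le\mathbb E\beta^{Z_I}\le M(\gamma+\kappa)^{k|I|}.$$
Multiply these bounds over the at most $m$ classes. Since $\sum_I\mathbb EZ_I\le\alpha kT$ and $\beta<1$,
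$$m\log M\ge kT\big(\alpha\log\beta-\log(\gamma+\kappa)\big).$$
Finally, $\gamma+\kappa\le\gamma(1+2\kappa)$ and $\alpha\log\beta-\log\gamma=1-H_2(\alpha)$. ∎

### A.4 Proof of Theorem 1

**Upper bound.** For $h,h^*\in\mathcal H$, the triangle inequality gives
$$\mathrm{err}_{\mathcal D'}(h)\le\mathrm{err}_{\mathcal D'}(h^*)+\mu(h\ne h^*)+d_{\mathcal H}\le\mathrm{err}_{\mathcal D}(h)+\mathrm{err}_{\mathcal D}(h^*)+\mathrm{err}_{\mathcal D'}(h^*)+d_{\mathcal H}.$$
So the error of a hypothesis changes by at most $\Delta$ per time stamp, as in Ben-David et al. [2010].

Consider a block of at most $\ell$ stamps starting at $i$. Let $f_i\in\mathcal H$ minimize $\mathrm{err}_i$. Smoothness gives $\mathrm{err}_i(f_i)\le\Delta$. Hence, for all $j$ in the block and all $h\in\mathcal H$,
$$\mathrm{err}_j(h)\le\varepsilon/4+\mu_i(h\ne f_i). \tag{4}$$

One scheme uses blocks of length $\ell$ and stores each $f_i$. It needs $O(N\Delta B)$ bits.

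A second scheme uses blocks of length $\min\{w,\ell\}$, so that fine-tuning sees $\mu_i$ throughout the block. Fix in advance a smallest $(\varepsilon/2)$-cover for every possible marginal. Store the index of the element nearest to $f_i$ in the cover for $\mu_i$. This takes $O(v)$ bits per block, or $O(N\Delta v+Nv/w)$ in total.

Both schemes are accurate by (4), and the better one gives the bound.

**Interpolation.** Both lower bounds start from random tasks $\mathcal E_0,\mathcal E_1,\dots$ and an integer $\tau\ge1$. For $t\ge0$ and $0\le i<\tau$, the target task at stamp $t\tau+i+1$ is
$$(1-i/\tau)\,\mathcal E_t+(i/\tau)\,\mathcal E_{t+1}. \tag{5}$$
We call these $\tau$ stamps *period $t$*. Every source task equals $\mathcal E_0$.

Let $T=\lfloor N/\tau\rfloor$ and $\alpha=(\varepsilon+1/2)/2$. Given an accurate scheme, fix a seed for which its average error on the random sequence is at most $\varepsilon$ in expectation. In both constructions $T\ge N\Delta/4$. So for $C$ large, the expected total error is at most
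$$\varepsilon N\le\varepsilon(T+1)\tau\le\alpha(T-1)\tau. \tag{6}$$

**The term $N\Delta v$.** Let $k=\lfloor v/2\rfloor$, and let $\mathcal H$ consist of all functions on $\{0,1\}\times\{1,\dots,k\}$. This is a $(v,B)$-class. The task $\mathcal E_t$ is uniform on the points $(t\bmod2,\,b)$, with independent fair labels $\sigma_{t,b}$. Take $\tau=\lceil1/\Delta\rceil$.

Consecutive target tasks are mixtures of the same $\mathcal E_t$ and $\mathcal E_{t+1}$, which have disjoint supports. Thus $\lambda=0$ and $d_1\le\Delta$. All marginals are deterministic.

For $1\le t<T$, the label $\sigma_{t,b}$ has total weight $\tau/k$ in $\sum_j\mathrm{err}_j$. Guess it by $g_j(t\bmod 2,b)$, with $j$ drawn in proportion to this weight. These guesses use only $\theta$ and data independent of the $k(T-1)$ labels being guessed. By (6), their average error is at most $\alpha$. Fano's inequality for each bit and concavity of $H_2$ give
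$$S\ge k(T-1)(1-H_2(\alpha))=\Omega(N\Delta v). \tag{7}$$
This argument allows fine-tuning to see all marginals.

**The term $\min\{N\Delta B,Nv/w\}$.** By (7), we may assume $w\le1/\Delta$. Put $c_1=(1-H_2(\alpha))/2$. Choose $\kappa$ with $\log(1+2\kappa)\le c_1$, and take $c$ from Lemma 1. Set
$$k=\lfloor v/3\rfloor,\qquad R=\Big\lfloor\min\Big\{\frac B{cv},\frac1{w\Delta}\Big\}\Big\rfloor,\qquad\tau=\Big\lceil\frac2{R\Delta}\Big\rceil.$$
For $C\ge\max\{c,12\}$ we have $R\ge1$, $w\le\tau\le3/(R\Delta)$ and $T\ge NR\Delta/4$.

Take $k$ disjoint copies of the input space of Section 4.2. A hypothesis chooses one $h_z$ on each copy. The VC dimension is at most $3k\le v$, and $\log|\mathcal H|\le kcR\le B$.

Let $(X_t^b)_{t\in\mathbb Z}$, for $b\le k$, be independent stationary walks. The task $\mathcal E_t$ picks a uniform copy $b$ and samples from $\mathcal T_{X^b_t}$ there. By Lemma 2 and (5), consecutive tasks have $\lambda=0$ and $d_{\mathcal H}\le2/(R\tau)\le\Delta$.

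Let $a$ range over pairs consisting of an initialization and a tuple in $V^k$, the latter specifying the source task. The number $M$ of pairs satisfies $\log M\le S+kcR$. Run fine-tuning with each fixed $a$, extending it arbitrarily to inconsistent inputs. Let $e_{a,t,b}$ be its error conditional on copy $b$, averaged over period $t$, for $0\le t<T$.

Since $w\le\tau$, this error depends only on the walks at times $t-1,t,t+1$. Flipping one walk leaves every visible marginal unchanged, and hence leaves the output classifiers unchanged. It complements the labels on that copy and on no other. So the symmetry condition of Lemma 3 holds with $m=3$.

The actual run uses one of the values of $a$. Thus (6) gives $\mathbb E\min_a\sum_{t,b}e_{a,t,b}\le\alpha kT$, and Lemma 3 yields
$$S+kcR\ge c_1kT/3\ge c_1kRN\Delta/12.$$
For $C\ge24c/c_1$ it follows that $S\ge c_1kRN\Delta/24$. Finally, $kR\ge\frac1{10}\min\{B/c,\ v/(w\Delta)\}$, which gives the required term. The larger of the two lower bounds is at least half their sum. ∎

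### A.5 Proofs of Theorem 2 and Corollary 1

**Theorem 2.** Choose $\kappa$ with $\log(1+2\kappa)\le\delta$, and let $R=\lceil2/\Delta\rceil$. For a stationary walk $(X_j)$, let the $j$-th target task be $\mathcal T_{X_j}$ and let every source task be $\mathcal T_{X_1}$. This sequence is smooth by Lemma 2.

Fix the seed and define $a$ as in A.4. The error at stamp $j$ depends only on $X_{j-w+1},\dots,X_j$, and is complemented by a flip. Lemma 3 applies with $k=1$, $m=w$, $T=N$, $\alpha=\varepsilon$ and $M=2^S|V|$. Since $\log|V|\le3c/\Delta$, it gives the bound.

The marginal $\mu_j$ reveals $\{X_j,\iota X_j\}$, so one bit identifies the task. Exactly one of these two vertices is adjacent to $X_{j-1}$, because they are at distance at least 3. By induction, the source and the marginals determine all labels. ∎

**Corollary 1.** Take the same $\kappa$, with $R=\lceil4/\Delta^2\rceil$ and $D=|V|$. Associate with $x$ the Cauchy task with center
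$$\mathbf u_x(z)=\tfrac\Delta4\big(\mathrm{dist}(x,\iota z)-\mathrm{dist}(x,z)\big),\qquad z\in V.$$
Then $\mathbf u_{\iota x}=-\mathbf u_x$, so a flip again preserves the marginal and complements the label.

Let $x,x'$ be adjacent, so that $\|\mathbf u_x-\mathbf u_{x'}\|_\infty\le\Delta/2$. Couple their tasks by using the same $(y,\xi)$. For a weight vector $\omega\ne0$, the variable $\langle\omega,\xi\rangle$ is Cauchy with density at most $1/(\pi\|\omega\|_1)$. The score moves by at most $\|\omega\|_1\Delta/2$. Each prediction therefore changes with probability at most $\Delta/(2\pi)$, and $d_{\mathcal H}\le\Delta/\pi$.

Coordinate $x$ of both centers is at least $\Delta R/4$. A standard Cauchy variable exceeds $s>0$ with probability at most $1/(\pi s)$. Classifying by the sign of this coordinate shows that $\lambda\le8/(\pi\Delta R)\le2\Delta/\pi$.

Hence $d_{\mathcal H}+\lambda<\Delta$. The proof of Theorem 2 now applies with $\log|V|\le5c/\Delta^2$. ∎

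### A.6 Proof of Theorem 3

Both lower bounds follow from (7). For (a), use the cover scheme of A.4 with blocks of length $\ell$.

For (b), it suffices to take $w=1$ and spend $O(v)$ bits on each block $J$. Let $i$ be its checkpoint. Smoothness gives
$$\sum_x\max_{j\in J}\mu_j(x)\le1+\ell\Delta\le2.$$

The seed contains a Poisson process of intensity $s$ on each ray $\{x\}\times[0,\infty)$. Let $A_j$ list the inputs $x$ of the points $(x,r)$ with $r\le\mu_j(x)$. Fine-tuning can compute $A_j$, which consists of a Poisson$(s)$ number of independent draws from $\mu_j$.

Choose $s=O(v)$ large enough. By Poisson concentration and the net theorem, except with probability $\varepsilon/4$, every hypothesis that agrees with $f_i$ on $A_j$ is within $\mu_j$-distance $\varepsilon/4$ of $f_i$.

The union $A=\bigcup_{j\in J}A_j$ has expected size at most $2s$. So $|A|\le s':=\lceil16s/\varepsilon\rceil$ except with probability $\varepsilon/8$.

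The seed also contains $\lceil2^{s'}\ln(8/\varepsilon)\rceil$ independent uniform functions $\mathcal X\to\{0,1\}$. If $|A|\le s'$, one of them agrees with $f_i$ on $A$ except with probability $\varepsilon/8$. Meta-training stores its index, which takes $O(v)$ bits.

Fine-tuning outputs a hypothesis that agrees with this function on $A_j$. Choices are arbitrary whenever a step fails. By (4), the error is at most $\varepsilon/2$ outside events of total probability $\varepsilon/2$. ∎

### A.7 Proof of Theorem 4

Samples can be simulated from the marginals, so the lower bounds persist.

Consider first a block $J$ of a $(d_1,\Delta)$-smooth sequence, with checkpoint $i$. The measure $\nu(x)=\min_{j\in J}\mu_j(x)$ has mass at least $1-\varepsilon/4$. Define the pseudometric $\rho(h,h')=\nu(h\ne h')$, and put $\eta=\varepsilon/(4B)$.

**Choosing a representative.** The seed contains a uniformly random ordering of $\mathcal H$. For $r=0,1,\dots$, let $n_r$ be the size of the closed $\rho$-ball of radius $r\eta$ around $f_i$, and let $z_r$ be its first element. Then
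$$\Pr[z_r\ne z_{r+1}]=1-n_r/n_{r+1}\le\ln(n_{r+1}/n_r).$$
Let $K$ be the least $r$ with $z_r=z_{r+1}$, and put $z=z_K$. Summing over $r$ gives $\mathbb EK\le\ln|\mathcal H|\le B$. Hence $\mathbb E\rho(f_i,z)\le\varepsilon/4$.

The ball of radius $\eta$ around $z$ lies inside the ball of radius $(K+1)\eta$ around $f_i$, in which $z$ comes first. So every $h$ that precedes $z$ has $\mu_j(h\ne z)\ge\rho(h,z)>\eta$ for all $j\in J$.

**Recovering it.** Fine-tuning groups the hypotheses by their labels on its $n$ examples, and lists the first element of each group. By the net theorem, a suitable $n=O(vB\log B)$ puts $z$ on the list except with probability $\varepsilon/8$. By Sauer's lemma, the list has at most $L=(en/v)^v$ elements.

Meta-training stores the value at $z$ of an independent uniformly random hash function with range size $\lceil8L/\varepsilon\rceil$. This takes $O(v\log B)$ bits. Fine-tuning outputs a list element with that hash value. A collision with $z$ has probability at most $\varepsilon/8$.

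By (4),
$$\mathbb E\,\mathrm{err}_j(z)\le\mathrm{err}_j(f_i)+\mathbb E\rho(f_i,z)+1-\nu(\mathcal X)\le3\varepsilon/4.$$
Adding the two failure probabilities gives expected error at most $\varepsilon$.

For the cover schemes of Theorems 1 and 3(a), run the same procedure with $\nu=\mu_i$, using the sample from the first task $i$ of the block. Then (4) gives $\mathbb E\,\mathrm{err}_j(z)\le\varepsilon/2$, and the failure probabilities add at most $\varepsilon/4$. The scheme that stores each $f_i$ needs no sample. ∎
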